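# Monotone Learning from a Single Markov Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is monotone if its expected risk never increases with the sample size. Consistent monotone learners are known for independent examples, but under dependence an arbitrarily small estimation bias can destroy monotonicity. In this paper, we settle the question for Markov data. For any bounded loss and countable hypothesis class, we give a consistent learner that is exactly monotone on every irreducible finite-state source, from any initial state and without knowing the mixing time. The same construction makes any classification algorithm monotone. We also determine the price: choosing between two hypotheses to small accuracy $\varepsilon$ takes $\widetilde\Theta(\tau/\varepsilon^2+\tau/\pi_{\min})$ steps instead of $\Theta(\tau/\varepsilon^2)$, where $\tau$ measures mixing and $\pi_{\min}$ is the smallest stationary probability. If the state space is infinite or the order of the chain is unknown, monotonicity and consistency are incompatible, however weak the dependence.

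## 1 Introduction

Data are costly, and one would like a guarantee that collecting more of them does no harm. Generalization bounds do not provide it. They give a decreasing envelope, below which the risk may rise and fall, as it does for empirical risk minimization (Loog et al., 2019). Devroye et al. (1996, Problem 6.16) asked whether a universally consistent classifier can have non-increasing expected error. Viering et al. (2019) posed the general open problem of provably avoiding non-monotone behavior.

For independent examples, Pestov (2022) constructed such a classifier. Bousquet et al. (2022) then showed that every classification algorithm can be made monotone at an additive cost of $O(\sqrt{\log n/n})$. Sellke and Yin (2025) proved that maximum likelihood is monotone in several well-specified models.

Much less is known when the examples come from one run of a dynamical system. The closest result is by Mhammedi (2021), who obtains monotonicity with high probability, or in expectation up to an additive term. He allows dependence, provided that the conditional expected loss of each hypothesis is constant. This excludes a Markov chain as soon as its state is informative about the next loss. To our knowledge, the existence of consistent monotone learners has remained open for finite Markov chains.

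The obstacle is exactness. When two hypotheses have equal risk, the expected preference of a monotone learner between them cannot move at all. Otherwise it would move the wrong way on a nearby source. Börgers et al. (2004) identify a similar unbiasedness requirement for learning rules in economics. Averages along a trajectory are biased, and thinning only makes the bias small. One can sample exactly from the stationary law of an unknown finite chain, but only after an unbounded random time (Asmussen et al., 1992; Lovász and Winkler, 1995; Propp and Wilson, 1998). With a single trajectory, such samplers cannot be interrupted without introducing bias (Crank and Fill, 2002). A learning curve, however, is read at fixed times.

This paper gives a comparison of two hypotheses that reads a bounded piece of the trajectory and whose mean never has the wrong sign. In Sec. 3 we discuss how to define monotonicity under dependence. In Sec. 4 we construct the comparison and the resulting learner, and bound its risk. In Sec. 5 we show that its burn-in is necessary and that our assumptions on the source cannot be dropped. The remaining proofs are in the appendix.

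## 2 Preliminaries

A *Markov source* has a known set $\mathcal S$ of $S$ states. It starts from an arbitrary state $X_0$. At step $t$ it draws an example $Z_t\in\mathcal Z$ and a state $X_t$, from an unknown joint law that depends on the past only through $X_{t-1}$. The case $S=1$ gives i.i.d. examples, and $Z_t=(X_{t-1},X_t)$ gives next-state prediction.

We write $P$ for the transition matrix of $(X_t)$ and $\mathbb E_x$ for expectation given $X_0=x$. The hitting time of a set is $T_U=\min\{t\ge0:X_t\in U\}$, and $T_x=T_{\{x\}}$.

**Assumption 1.** *The matrix $P$ is irreducible.*

Let $\pi$ be the stationary distribution and $\pi_{\min}=\min_x\pi(x)$. The stationary mean of a bounded function $f$ on $\mathcal Z$ is $\mu(f)=\sum_x\pi(x)\,\mathbb E_xf(Z_1)$.

For each $\varphi:\mathcal S\to\mathbb R$, the Poisson equation $g-Pg=\varphi-\pi(\varphi)$ has a solution $g_\varphi$, unique up to a constant (Puterman, 1994, Ch. 8). We measure mixing by
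$$
\tau=\max\Big\{1,\ \sup_{\varphi\in[0,1]^{\mathcal S}}\big(\max g_\varphi-\min g_\varphi\big)\Big\}.
$$
This is finite even for periodic chains, and it equals $1$ for independent states. For aperiodic chains $g_\varphi=\sum_{t\ge0}(P^t\varphi-\pi(\varphi))$, so $\tau\le\max\{1,2t_{\rm mix}\}$ for the usual total-variation mixing time.

**Lemma 1.** *Under Asm. 1, the following hold from any initial state.*

*(a) For nonempty $U\subseteq\mathcal S$, we have $\mathbb E\,T_U\le\tau/\pi(U)$ and $\sum_{t<m}\mathbb P(X_t\in U)\le m\pi(U)+\tau$.*

*(b) Let $f:\mathcal Z\to[-1,1]$ and $F_t=\sum_{s=1}^tf(Z_s)$. There is $g:\mathcal S\to[-\tau,\tau]$, not depending on the initial state, such that*
$$
M_t=F_t-t\mu(f)+g(X_t)-g(X_0)\tag{1}
$$
*is a martingale, and $\mathbb EM_m^2\le9m\tau$ for $m\ge\tau$.*

**Learning from a trajectory.** Let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a loss, and let $L(h)=\mu(\ell(h,\cdot))$ be the risk of $h$. A learner observes $X_0,Z_1,X_1,\dots,Z_n,X_n$ and outputs a possibly random $h_n\in\mathcal H$. Its learning curve is $R_n=\mathbb EL(h_n)$ and its excess risk is $R_n-\inf_hL(h)$. It is *consistent* if the excess risk tends to zero.

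## 3 Monotone Learning with Dependent Data

Several versions of monotonicity can be written down for a trajectory. We consider three that do not capture the intended guarantee, and then state the one we use.

**Next-step condition.** One could ask that $\mathbb E\,\ell(h_n,Z_{n+1})$ be non-increasing. From a fixed initial state this quantity can oscillate even when $|\mathcal H|=1$. It mixes the progress of the learner with the transient of the source.

**Condition at regeneration times.** Excursions from a fixed state are i.i.d., so one could count excursions in place of steps. This says little about a data set of given length. The excursion cut off at time $n$ tends to be a long one, and discarding it biases the sample.

**Condition with slack.** One could tolerate a small increase or a failure probability, as Mhammedi (2021) does. It is then enough to bound the terms $g(X_t)-g(X_0)$ in (1), which is how Garcelon et al. (2020) compare policies with a baseline. Without slack, bounding these terms is not enough.

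**Exact condition.** We call a learner *monotone* on a source if
$$
\forall n\ge0,\qquad R_{n+1}\le R_n.\tag{2}
$$
This is the definition of Bousquet et al. (2022), with independence removed. Our main learner satisfies the stronger condition
$$
\forall n\ge0,\ \forall\lambda,\qquad \mathbb P\big(L(h_{n+1})>\lambda\big)\le\mathbb P\big(L(h_n)>\lambda\big).\tag{3}
$$
Integrating (3) over $\lambda\in[0,1]$ gives (2).

## 4 Monotone Learning by Duels

Our algorithm, MonoDuel, maintains a distribution $q$ on a countable class $\mathcal H$. It cuts the trajectory into blocks at deterministic times. In each block it computes an antisymmetric score $u(h,h')\in[-1,1]$ for every pair of hypotheses, and moves mass toward the winners. The update is of the pairwise-imitation type studied by Schlag (1998). The new ingredient is the score, defined in Sec. 4.1.

> **Figure 1: MonoDuel.**
>
> **Input:** a prior $\nu$ on $\mathcal H$ and an integer $\kappa\ge0$. Set $q=\nu$.
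>
> **For** phases $j=1,2,\dots$, where phase $j$ consists of steps $2^j+1,\dots,2^{j+1}$, set
> $$\theta_j=2^{-10}j^{-3},\qquad B_j=2^{18}j^4(\kappa+j),\qquad m_j=\lfloor2^j/(6B_j)\rfloor .$$
> **For** each of $B_j$ consecutive blocks of $6m_j$ steps:
> 1. Draw $b$ uniformly from $\{1,2,4,\dots,2^{j-1}\}$.
> 2. If $Sb>m_j$, set $u\equiv0$. Otherwise set $u(h,h')=\mathrm{Duel}\big(\ell(h',\cdot)-\ell(h,\cdot);m_j,b\big)$, using the same block and the same internal randomness for all pairs.
> 3. At the end of the block, set $q(h)\leftarrow q(h)\big(1+\theta_j\sum_{h'}q(h')u(h,h')\big)$ simultaneously for all $h$.
>
> **Output** at time $n$: a draw $h_n$ from the current $q$.

Since $u$ is antisymmetric and $|u|\le1$, the vector $q$ remains a probability distribution.

**The black-box case.** Consider the 0–1 loss with $K$ labels and an arbitrary learner $\mathfrak A$. We borrow two devices from Bousquet et al. (2022): a shrinking reserve of random guesses, and cyclic shifts of the labels.

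Until phase 1, the learner outputs a uniformly random constant classifier. In phase $j$ it does so with probability $2^{-j}$, and otherwise draws from $q$. At the start of phase $j$, it runs $\mathfrak A$ on the first $2^j$ steps to obtain $\hat h_j$. With $\nu_j$ uniform on the $K$ classifiers $\hat h_j+i \bmod K$, it sets
$$
q\leftarrow\frac{(1-2^{1-j})\,q+2^{-j}\nu_j}{1-2^{-j}}.\tag{4}
$$
The blocks then proceed as in Fig. 1, with $\kappa=\lceil\ln K\rceil$.

### 4.1 Algorithmic Comparison of Two Hypotheses

Given $f:\mathcal Z\to[-1,1]$, we need a bounded statistic of a bounded piece of trajectory whose mean is a nonnegative multiple of $\mu=\mu(f)$. We derive it in three steps.

**Step 1: Closing the excursion.** Fix an anchor state $x$ and let $v(y)=\mathbb E_yF_{T_x}$. The martingale (1) has bounded increments and $T_x$ is integrable, so optional stopping gives $v(y)=\mu\,\mathbb E_yT_x+g(y)-g(x)$. For a bounded stopping time $T$, it also gives $\mathbb E_xF_T=\mu\,\mathbb E_xT+g(x)-\mathbb E_xg(X_T)$. Hence
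$$
\mathbb E_x\big[F_T+v(X_T)\big]=\mu\;\mathbb E_x\big[T+\mathbb E_{X_T}T_x\big].\tag{5}
$$
This has the desired form, but observing the return to $x$ takes unbounded time.

**Step 2: Clearing the denominator.** Fix an integer $b\ge1$. On $\mathcal S'=\mathcal S\setminus\{x\}$ define
$$
Q(y,y')=\mathbb P_y(X_b=y',\,T_x>b),\qquad r(y)=\mathbb E_yF_{\min\{b,T_x\}} .
$$
By irreducibility, $Q$ has spectral radius less than one and $v=(I-Q)^{-1}r$ on $\mathcal S'$. The function $t\mapsto\det(I-tQ)$ has no zero in $[0,1]$, so $\Delta=\det(I-Q)>0$. We may therefore multiply (5) by $\Delta$ without changing its sign.

A *family* $C$ is a possibly empty set of vertex-disjoint directed simple cycles in $\mathcal S'$, with loops allowed. Write $|C|$ for its number of cycles. For a cycle, family or path, $Q(\cdot)$ denotes the product of $Q$ over its edges. The Leibniz formula gives
$$
\Delta=\sum_C(-1)^{|C|}Q(C).\tag{6}
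$$
By Cramer's rule, $\Delta\,(I-Q)^{-1}(y,y')=-\partial\Delta/\partial Q(y',y)$. Deleting the edge $(y',y)$ from a family leaves a self-avoiding path from $y$ to $y'$, together with a disjoint family that has one cycle fewer. This yields Mason's (1956) formula
$$
\Delta\,v(y)=\sum_C(-1)^{|C|}Q(C)\,v_C(y),\qquad v_C(y)=\sum_\omega Q(\omega)\,r(\mathrm{end}(\omega)).\tag{7}
$$
Here $\omega$ ranges over the self-avoiding paths in $\mathcal S'$ that start at $y$ and share no vertex with $C$, the path with no edges being allowed. With $v_C(x)=0$, (7) also holds for $y=x$. Every term now involves a bounded number of transitions.

**Step 3: Sampling the cycles.** It remains to draw $C$ with probability proportional to $Q(C)$ without knowing $Q$. We visit each state once and let the chain propose a cycle rooted there. Fix an ordering of $\mathcal S$. The procedure is given in Fig. 2.

> **Figure 2: $\mathrm{Duel}(f;m,b)$, where $a:=Sb\le m$.**
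>
> 1. **Anchor.** Wait a number of steps drawn uniformly from $\{0,\dots,m-1\}$. Call the current state $x$.
> 2. **Tour.** Initially all states of $\mathcal S'$ are unmarked. Repeat until all are marked:
>    - *Search.* From $x$, wait until the chain is at an unmarked state $y$, and mark $y$.
>    - *Probe.* Wait until the chain is back at $x$, marking nothing. Let $k\ge0$ be such that the duration of this wait lies in $(kb,(k+1)b]$. Let $y_0=y,y_1,\dots,y_k$ be the states seen after $0,b,\dots,kb$ steps. If $k=0$, the probe is empty. If $k\ge1$, $y_k=y$, and $y_0,\dots,y_{k-1}$ are distinct with $y$ the smallest, the probe returns this cycle. Otherwise it fails.
>
>    The tour succeeds if the searches take at most $m$ steps in total, no probe fails, and the returned cycles form a family $C$. If it has not succeeded after $m+2a$ steps, **return** $0$.
> 3. **Race.** As soon as the tour succeeds, restart the clock and the sum $F_t$. Stop at the first time $T$ at which $|F_T|\ge a$ or $T=m$.
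> 4. **Closing.** Set $G=0$, and let $V$ consist of $x$ and the vertices of $C$. While the current state is not in $V$, add it to $V$ and run for $b$ steps or until $x$ is hit, whichever comes first, adding the observed values of $f$ to $G$.
> 5. **Return** $u=(-1)^{|C|}(F_T+G)/(2a)$.

**Lemma 2.** *Duel reads at most $6m$ steps and returns $u\in[-1,1]$. Replacing $f$ by $-f$ replaces $u$ by $-u$. Under Asm. 1, from any initial state, $\mathbb Eu=w\,\mu(f)$ for some $w\ge0$.*

*Proof.* A successful tour has $S-1$ probes, and its cycles have at most $S-1$ vertices in total. Its probes thus last at most $2(S-1)b\le2a$ steps, so the deadline never interrupts a tour that would succeed. The closing stage has at most $S-1$ rounds. The total duration is therefore at most $3m+3a\le6m$.

We have $|F_T|\le a+1$ and $|G|\le a-b$, so $|u|\le1$. Negating $f$ changes none of the stopping times, so it negates $u$.

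Condition on the anchor $x$, and let $\beta_y=\mathbb P_y(T_x\le b)$. A probe at $y$ is empty with probability $\beta_y$. It returns a given cycle $c$ with smallest vertex $y$ with probability $Q(c)\beta_y$, because it must traverse $c$ while avoiding $x$ and then go from $y$ to $x$ within $b$ steps.

Each family corresponds to exactly one assignment of probe outcomes. Every cycle is returned at its smallest vertex, and all other probes are empty.

Every probe ends at $x$ and marks nothing, so the law of the searches does not depend on the probe outcomes. Let $\sigma$ be the probability that the searches take at most $m$ steps in total, when all probes are run to their end. By the strong Markov property,
$$
\mathbb P(\text{the tour succeeds with family }C\mid x)=w_0\,Q(C),\qquad w_0=\sigma\prod_{y\in\mathcal S'}\beta_y .
$$

After a successful tour, the race starts afresh from $x$. Round $k+1$ of the closing stage takes place exactly when the earlier rounds avoided $x$ and the starting states of rounds $1,\dots,k+1$ are distinct, lie in $\mathcal S'$, and avoid $C$. Hence $\mathbb E[G\mid x,C,X_T]=v_C(X_T)$. Using (6), (7) and then (5),
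$$
\begin{aligned}
\mathbb E[u\mid x]&=\frac{w_0}{2a}\sum_C(-1)^{|C|}Q(C)\,\mathbb E_x\big[F_T+v_C(X_T)\big]\\
&=\frac{w_0\Delta}{2a}\,\mathbb E_x\big[T+\mathbb E_{X_T}T_x\big]\,\mu .
\end{aligned}\tag{8}
$$
Averaging over $x$ completes the proof. ∎

Lemma 2 holds however badly $m$ and $b$ are chosen, which is why the learner needs no knowledge of the source. Good choices make the comparison informative. Let
$$
m_0=\frac{4\tau(1+\ln S)}{\pi_{\min}},\qquad b_0=\lceil8S\tau\rceil\,\lceil\log_2(4S)\rceil .
$$

**Lemma 3.** *Under Asm. 1, if $m\ge m_0$, $\max\{Sb_0,17\sqrt{m\tau}\}\le a\le m$ and $\mu(f)\ge a/(2m)$, then $\mathbb Eu\ge1/64$ from any initial state.*

### 4.2 Risk Guarantees

For a sufficiently large numerical constant $c$, define
$$
\Lambda_n=(\kappa+\ln n)\ln^4n,\qquad
\varepsilon_n=c\left(\sqrt{\frac{\tau\Lambda_n}{n}}+\frac{S^2\ln(2S)\,\tau\Lambda_n}{n}\right).
$$
The risk bounds apply after the burn-in
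$$
n\ge\max\Big\{4,\ \frac{c\,\tau\ln(2S)\,\Lambda_n}{\pi_{\min}}\Big\}.\tag{9}
$$
Monotonicity holds at every $n$.

**Theorem 1.** *Under Asm. 1, from any initial state, MonoDuel satisfies (3). If $n$ satisfies (9) and $\nu(L\le\lambda)\ge4e^{-\kappa}/n$, then*
$$
\mathbb P\big(L(h_n)>\lambda+\varepsilon_n\big)\le4/n .
$$

For a finite class, take $\nu$ uniform and $\kappa=\lceil\ln|\mathcal H|\rceil$. The leading term of the excess risk is then $\widetilde O(\sqrt{\tau\ln|\mathcal H|/n})$.

For a countable class, any prior with full support gives a consistent learner. In particular, classifiers on $\mathbb R^d$ that are constant on each of finitely many dyadic cubes, and constant outside them, approximate the Bayes risk under every distribution. Theorem 1 thus gives a monotone, universally Bayes-consistent rule for irreducible Markov sources.

**The black-box case.** The next result extends the transformation of Bousquet et al. (2022) to Markov sources, with additional logarithmic factors.

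**Theorem 2.** *For any classification algorithm $\mathfrak A$, the black-box version of MonoDuel satisfies (2) under Asm. 1, from any initial state. If $n$ satisfies (9), there is $n'\in(n/4,n/2]$ such that*
$$
R_n\le R_{n'}(\mathfrak A)+\varepsilon_n+8/n .
$$

## 5 Lower Bounds

MonoDuel does not update until it has seen every state, including states too rare to affect the risk noticeably. We now show that a wait of this kind is unavoidable.

The lower bounds use the *sign problem*. Each state has a known label $f(x)\in\{-1,+1\}$, the examples are $Z_t=X_t$, the class is $\mathcal H=\{-1,+1\}$, and $\ell(h,x)=\mathbf 1\{h\ne f(x)\}$. When $S\ge4$, we take at least two states of each label.

The sources in this section start in their stationary distribution. We assume only that $R_n\le R_{n_0}$, so the bounds also cover learners that become monotone after $n_0$ steps. Let $\mathcal C(S,\bar\tau,\gamma)$ be the class of irreducible chains on $S$ states with $\tau\le\bar\tau$ and $\pi_{\min}\ge\gamma$.

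**Theorem 3.** *Let $S\ge4$, $\bar\tau\ge2$, $0<\gamma\le1/(8S)$, $n\ge n_0\ge0$ and $0<\varepsilon<1/(18(n_0+3))$. Suppose that on every chain in $\mathcal C(S,\bar\tau,\gamma)$, a learner has $R_n\le R_{n_0}$ and excess risk at most $\varepsilon$ at time $n$. Then*
$$
n\ge\max\Big\{\frac{\bar\tau}{32\gamma},\ \frac{\bar\tau}{400\,\varepsilon^2}\Big\}.
$$
*The second bound does not need the assumption $R_n\le R_{n_0}$.*

Combining Theorems 1 and 3, for $\varepsilon\le\min\{1/60,1/S^2\}$ the minimax sample complexity of monotone learning in the sign problem is
$$
\widetilde\Theta\Big(\frac{\bar\tau}{\varepsilon^2}+\frac{\bar\tau}{\gamma}\Big).
$$
The upper bound uses neither $\bar\tau$ nor $\gamma$, while the lower bound holds even if both are known.

By comparison, Lemma 1(b) shows that the majority vote has excess risk at most $\mathbb E|F_n/n-\mu|\le5\sqrt{\tau/n}$ for $n\ge\tau$. The unconstrained complexity is therefore $\Theta(\bar\tau/\varepsilon^2)$, and the price of monotonicity is the additive term $\bar\tau/\gamma$.

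Outside the setting of Theorem 1, monotonicity rules out consistency.

**Theorem 4.** *Fix $n_0\ge0$ and arbitrary $\delta,\delta_1,\delta_2,\ldots\in(0,1/2)$. Consider the sign problem on any one of the following classes.*

*(a) Transient states: chains on $S\ge4$ states, not necessarily irreducible, whose rows are pairwise within $\delta$ in total variation.*

*(b) Infinite state space: chains on $\mathbb N$, with $f(x)=(-1)^x$, whose transition probabilities are all positive and whose rows are pairwise within $\delta$.*

*(c) Unknown order: chains on $\{-1,+1\}$, with $f(x)=x$, of any order $k\ge1$, whose transition probabilities are within $\delta_k$ of $1/2$.*

*If a learner has $R_n\le R_{n_0}$ for all $n\ge n_0$ throughout the class, then it is inconsistent on some i.i.d. member of the class.*

## 6 Conclusion

Exact monotonicity is compatible with consistency on irreducible finite-state sources, and its price is an additive burn-in of order $\tau/\pi_{\min}$. It becomes impossible when transient states, infinitely many states or an unknown order are allowed, even arbitrarily close to independence.

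Our bounds match up to logarithms for two hypotheses and small $\varepsilon$. We do not know whether the term $S^2\tau/n$ in the risk, or the factor $\ln|\mathcal H|$ in the burn-in, is necessary. Our learners are randomized and observe the state. Deterministic learners and hidden Markov models of known size remain open.

## References

- S. Asmussen, P. Glynn, H. Thorisson. Stationarity detection in the initial transient problem. *ACM TOMACS*, 1992.
- T. Börgers, A. Morales, R. Sarin. Expedient and monotone learning rules. *Econometrica*, 2004.
- O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. *COLT*, 2022.
- K. Crank, J. Fill. Interruptible exact sampling in the passive case. *Methodol. Comput. Appl. Probab.*, 2002.
- L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric, M. Pirotta. Conservative exploration in reinforcement learning. *AISTATS*, 2020.
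- M. Loog, T. Viering, A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.
- L. Lovász, P. Winkler. Exact mixing in an unknown Markov chain. *Electron. J. Combin.*, 1995.
- S. Mason. Feedback theory: further properties of signal flow graphs. *Proc. IRE*, 1956.
- Z. Mhammedi. Risk monotonicity in statistical learning. *NeurIPS*, 2021.
- V. Pestov. A universally consistent learning rule with a universally monotone error. *JMLR*, 2022.
- J. Propp, D. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms*, 1998.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- K. Schlag. Why imitate, and if so, how? *J. Econ. Theory*, 1998.
- M. Sellke, S. Yin. On learning-curve monotonicity for maximum likelihood estimators. arXiv:2512.10220, 2025.
- T. Viering, A. Mey, M. Loog. Open problem: monotonicity of learning. *COLT*, 2019.

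## A Power of the Comparison

**Proof of Lemma 1.** (a) Let $\varphi=\mathbf 1_U$. By the Poisson equation, $\sum_{s<t}(\varphi(X_s)-\pi(U))+g_\varphi(X_t)$ is a martingale. Stopping it at $\min\{T_U,t\}$ gives $\pi(U)\,\mathbb E\min\{T_U,t\}\le\tau$, and we let $t\to\infty$. Stopping it at $m$ gives the second claim.

(b) Let $g$ solve the Poisson equation for $\varphi(x)=\mathbb E_xf(Z_1)\in[-1,1]$. Its range has length at most $2\tau$, so we can center it to have $|g|\le\tau$. The conditional mean of $f(Z_t)-\mu+g(X_t)$ given the past is $g(X_{t-1})$. Thus $M_t$ is a martingale, and
$$
\begin{aligned}
\mathbb E(M_t-M_{t-1})^2&=\mathbb E\big(f(Z_t)-\mu+g(X_t)\big)^2-\mathbb Eg(X_{t-1})^2\\
&\le4+4\tau+\mathbb Eg(X_t)^2-\mathbb Eg(X_{t-1})^2 .
\end{aligned}
$$
Summing over $t$ gives $\mathbb EM_m^2\le8m\tau+\tau^2\le9m\tau$. ∎

**Proof of Lemma 3.** We bound each factor in (8).

*The anchor.* The states with $\pi(y)<1/(4S)$ have total mass at most $1/4$. By Lemma 1(a) and $m\ge4\tau$, the anchor satisfies $\pi(x)\ge1/(4S)$ with probability at least $1/2$. Fix such an $x$. The other anchors contribute nonnegatively, by (8).

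*The probes.* For every $y$ we have $\mathbb E_yT_x\le4S\tau$, so $\mathbb P_y(T_x>\lceil8S\tau\rceil)\le1/2$. Since $b\ge b_0$, iterating gives $\mathbb P_y(T_x>b)\le1/(4S)$. Hence $\beta_y\ge1-1/(4S)$, and every eigenvalue of $Q$ has modulus at most $1/(4S)$. As $\Delta>0$,
$$
\Delta\prod_y\beta_y\ge\Big(1-\frac1{4S}\Big)^{2(S-1)}\ge\frac12 .
$$

*The searches.* With $k$ states unmarked, a search has conditional mean duration at most $\tau/(k\pi_{\min})$. The total mean duration is at most $\tau(1+\ln S)/\pi_{\min}\le m/4$. Markov's inequality gives $\sigma\ge1/2$.

*The race.* By Kolmogorov's inequality and Lemma 1(b),
$$
\mathbb P\Big(\max_{t\le m}|M_t|\ge a/4\Big)\le\frac{144\,m\tau}{a^2}\le\frac12 .
$$
Also $2\tau\le a/4$, because $a\ge17\sqrt{m\tau}\ge17\tau$. Outside the displayed event, (1) therefore gives $|F_T|\le\mu T+a/2$. If $|F_T|\ge a$, this forces $\mu T\ge a/2$. If $T=m$, the same inequality holds by assumption. Hence $\mu\,\mathbb E_xT\ge a/4$.

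Substituting in (8) gives $\mathbb E[u\mid x]\ge\frac12\cdot\frac12\cdot\frac18=\frac1{32}$. Averaging over the anchor gives $\mathbb Eu\ge1/64$. ∎

## B Risk Bounds for MonoDuel

**Proof of Theorem 1.** Consider a block with step size $\theta$ that changes $q$ into $q'$. By antisymmetry, for any $A\subseteq\mathcal H$,
$$
q'(A)-q(A)=\theta\sum_{h\in A}\sum_{h'\notin A}q(h)q(h')\,u(h,h').\tag{10}
$$
Let $\bar u$ be the conditional mean of $u$ given everything before the block. By the Markov property and Lemma 2, $\bar u(h,h')\ge0$ whenever $L(h)\le L(h')$.

*Monotonicity.* Taking $A=\{L\le\lambda\}$ in (10) shows that $\mathbb Eq(A)$ does not decrease at an update. Updates occur at deterministic times, and $\mathbb P(L(h_n)\le\lambda)$ is the value of $\mathbb Eq(A)$ at time $n$. This proves (3).

*Resolution of the last complete phase.* Choose $j$ with $2^{j+1}\le n<2^{j+2}$. Then $B_j=O(\Lambda_n)$. For $c$ large, (9) implies $m_j\ge m_0$ and $m_j\ge n/(48B_j)$. Set
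$$
a^*=\max\{Sb_0,17\sqrt{m_j\tau}\},\qquad \varepsilon=a^*/m_j .
$$
For $c$ large, $2\varepsilon\le\varepsilon_n$. We may assume $\varepsilon\le1/2$, since otherwise the claim is trivial.

Since $S\le a^*\le m_j/2$, one of the $j$ possible values of $b$ satisfies $a^*\le Sb\le2a^*\le m_j$. Apply Lemma 3 to this value and Lemma 2 to the others. In every block of phase $j$,
$$
L(h')-L(h)\ge\varepsilon\quad\Longrightarrow\quad\bar u(h,h')\ge\chi,\tag{11}
$$
with $\chi=1/(64j)$. In earlier phases, (11) holds with $\chi=0$.

*A contracting ratio.* Define
$$
A_0=\{L\le\lambda\},\qquad A_1=\{L\le\lambda+\varepsilon\},\qquad W=\{L>\lambda+2\varepsilon\},
$$
and let $\Phi=q(W)/q(A_0)$. If $q(W)=0$, it remains zero, so assume $q(W)>0$. By (10), we can write $q'(A_0)=q(A_0)(1+\theta\xi)$ and $q'(W)=q(W)(1+\theta\zeta)$ with $|\xi|,|\zeta|\le1$.

For $A=A_0$, every term of (10) has nonnegative conditional mean, and (11) applies to the terms with $h'\notin A_1$. For $A=W$, every term has nonpositive conditional mean, and (11) applies, with the roles exchanged, to the terms with $h'\in A_1$. The conditional means therefore satisfy
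$$
\bar\xi\ge\chi\,(1-q(A_1)),\qquad\bar\zeta\le-\chi\,q(A_1).
$$
For $\theta\le1/2$ we have $\frac{1+\theta\zeta}{1+\theta\xi}\le1+\theta(\zeta-\xi)+4\theta^2$. It follows that
$$
\mathbb E[\Phi'\mid\text{past}]\le\Phi\,\exp(4\theta^2-\theta\chi).\tag{12}
$$
The parameters in Fig. 1 give
$$
\frac{B_j\theta_j}{64j}=4(\kappa+j),\qquad 4\sum_{i\le j}B_i\theta_i^2=\sum_{i\le j}\frac{\kappa+i}{i^2}\le2(\kappa+j).
$$
Initially $\Phi\le1/\nu(A_0)\le e^\kappa n/4\le e^{\kappa+j}$. At the end of phase $j$, we thus have
$$
\mathbb Eq(W)\le\mathbb E\Phi\le e^{-(\kappa+j)}\le2^{-j}\le4/n .
$$
By (3), this bound persists at time $n$. ∎

**Proof of Theorem 2.** On any example, exactly one of the $K$ shifts of $\hat h_j$ is correct. Hence $\nu_j$ has average risk $1-1/K$, as does a random constant classifier. Step (4) transfers output probability $2^{-j}$ from the reserve to $\nu_j$, so it leaves the expected risk unchanged.

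Within a phase the reserve is constant, and the support of $q$ is determined before each block starts. The argument after (10) shows that the expected risk of $q$ does not increase. This proves (2).

Choose $j$ and $\varepsilon$ as in the previous proof. Condition on the history at the start of phase $j$, and put $\lambda=L(\hat h_j)$. After (4), we have $q(A_0)\ge2^{-j}/K\ge e^{-\kappa-j}$. Applying (12) to phase $j$ alone gives $\mathbb Eq(W)\le2^{-j}$ at its end. The reserve contributes at most $2^{-j}$ to the risk, so by monotonicity
$$
R_n\le\mathbb EL(\hat h_j)+2\varepsilon+2\cdot2^{-j}.
$$
This is the claim with $n'=2^j$. ∎

## C Proofs of the Lower Bounds

In the sign problem, let $s_n=\mathbb Eh_n$, $\mu=\pi(f)$ and $d=s_n-s_{n_0}$. Then $R_n=(1-\mu s_n)/2$, so $R_n\le R_{n_0}$ is equivalent to $\mu d\ge0$. The excess risk is $|\mu|\,\mathbb P(h_n\ne\operatorname{sign}\mu)$.

A stationary chain, irreducible or not, is determined by the law $J$ of $(X_0,X_1)$. Any probability measure $J$ with two equal marginals defines such a chain. Its path probabilities are
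$$
\pi(x_0)\prod_{t=1}^n\frac{J(x_{t-1},x_t)}{\pi(x_{t-1})},\tag{13}
$$
where $\pi$ is the marginal of $J$. Replace $J$ by $(1-\eta)J+\eta J'$ and let $\eta\to0$. Then (13) converges for every path of positive probability under $J$. The path laws therefore converge in total variation, and so $d$ and $\mu$ converge.

**Lemma 4.** *Let $\mathcal S$ be finite, and let $\rho^*$ have full support and $\rho^*(f)=0$. Suppose that $\mu d\ge0$ for all stationary chains in a neighborhood of $J^*=\rho^*\otimes\rho^*$. Consider any stationary chain with mean $p\ne0$ that never visits some state $z$ with $f(z)=-\operatorname{sign}p$. On this chain, $|d|\le2|p|$.*

*Proof.* We first show that $d=0$ for every stationary chain $J$ with $\mu=0$. The chain $J^\eta=(1-\eta)J+\eta J^*$ also has $\mu=0$, and it lies in the interior of the neighborhood for $\eta$ near $1$.

Mixing $J^\eta$ with a small multiple of the point mass at $(y,y)$ gives $\mu$ the sign of $f(y)$. Both signs are available, so by continuity $d(J^\eta)=0$ for $\eta$ near $1$. By (13), $d(J^\eta)$ is a rational function of $\eta\in(0,1]$, so it vanishes identically. Letting $\eta\to0$ gives $d(J)=0$.

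Now follow the given chain with probability $1/(1+|p|)$, and otherwise stay at $z$ forever. Since the given chain never visits $z$, this mixture is a stationary Markov chain. Its mean is zero, so the first part gives $d+|p|\,d_z=0$, where $d_z\in[-2,2]$ is the value of $d$ on the constant path at $z$. ∎

The *lazy chain* with marginal $\rho$ and parameter $\bar\tau\ge1$ starts from $\rho$. At each step it redraws its state from $\rho$ with probability $1/\bar\tau$, and otherwise stays put. Its Poisson solution is $g_\varphi=\bar\tau\varphi$, so $\tau=\bar\tau$ when $\rho$ has full support. For $\bar\tau=1$ it is i.i.d.

Let $\rho$ have mean $\rho(f)=0$ and vanish on two states $z_+,z_-$ with opposite labels. For $0<p<1$, the distributions $\rho_{\pm p}=(1\pm pf)\rho$ have means $\pm p$ and are at total variation distance $p$. Coupling the draws of the two lazy chains gives $|s_{n_0}(\rho_p)-s_{n_0}(\rho_{-p})|\le2(n_0+1)p$. Under the hypothesis of Lemma 4, we conclude that
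$$
s_n(\rho_p)-s_n(\rho_{-p})\le(2n_0+6)\,p .\tag{14}
$$

**Proof of Theorem 3.** Let $\rho^*$ give mass $1/2$ to each label, spread uniformly over its states. At $J^*$ we have $\tau=1<\bar\tau$ and $\pi_{\min}\ge1/(2S)>\gamma$. Both quantities are continuous on positive transition matrices. The class therefore contains a neighborhood of $J^*$, and (14) applies.

Let $\rho$ give mass $1/2$ to each label, spread uniformly over its states other than $z_\pm$. For $0<p\le1/2$, define
$$
\pi_{\pm p}=(1-2\gamma)\rho_{\pm p}+\gamma(\mathbf 1_{z_+}+\mathbf 1_{z_-}).
$$
Every entry is at least $\gamma$. The lazy chains with these marginals and parameter $\bar\tau$ thus belong to the class, and their means are $\pm(1-2\gamma)p$.

*First bound.* Take $p=1/(2n_0+6)$. By (14), the probabilities of a wrong sign under $\rho_p$ and $\rho_{-p}$ sum to at least $1/2$. One of them is at least $1/4$.

The corresponding chain with marginal $\pi_{\pm p}$ can be coupled to agree with that chain until it first draws $z_+$ or $z_-$. This happens by time $n$ with probability at most $2\gamma(1+n/\bar\tau)$. If $n\le\bar\tau/(32\gamma)$, this is at most $1/8$, since $\gamma\le1/32$. The excess risk is then at least $(1-2\gamma)p/8\ge p/9>\varepsilon$, a contradiction.

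*Second bound.* Take $p=4\varepsilon/(1-2\gamma)\le5\varepsilon$, so that the means are $\pm4\varepsilon$. Both wrong-sign probabilities must be at most $1/4$. By Pinsker's inequality, the KL divergence between the two path laws is at least $1/2$. Revealing the redraw times shows that it is at most
$$
\Big(1+\frac n{\bar\tau}\Big)\,p\ln\frac{1+p}{1-p}\le\Big(1+\frac n{\bar\tau}\Big)\,100\,\varepsilon^2 .
$$
Since $\varepsilon<1/20$, this gives $n\ge\bar\tau/(400\varepsilon^2)$. ∎

**Proof of Theorem 4.** In each case we establish (14), for all $n>n_0$, for two i.i.d. members of the class with means $\pm p$, where $0<p\le1/(2n_0+6)$. The left side of (14) then stays at most $1$, whereas consistency on both sources would make it tend to $2$.

(a) The class contains a neighborhood of $J^*$ and the i.i.d. sources $\rho_{\pm p}$, so (14) applies directly.

(b) Let $\mathcal S_0\subset\mathbb N$ be finite and contain both labels, and let $\rho^*$ be a zero-mean distribution with support $\mathcal S_0$. Choose $\psi$ with full support on $\mathbb N$ and within $\delta/2$ of $\rho^*$.

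If a stationary chain $J$ on $\mathcal S_0$ has all rows within $\delta/2$ of $\rho^*$, then $(1-\eta)J+\eta\,\psi\otimes\psi$ belongs to the class. Indeed, each of its rows is $\psi$ or a mixture of $\psi$ with a row of $J$. Letting $\eta\to0$ shows that the hypothesis of Lemma 4 holds on $\mathcal S_0$.

Since $\mathcal S_0$ is arbitrary, (14) holds for every finitely supported zero-mean $\rho$. For each fixed $n$, approximation in total variation extends it to a zero-mean $\rho$ with full support. The i.i.d. sources $\rho_{\pm p}$ are then in the class.

(c) Fix $n>n_0$. For $p\in[-1,1]$, let $D_p$ be the law of $n+1$ independent signs with mean $p$, and let $d_p$ be the value of $d$ under $D_p$. Consider
$$
D=D_0+t\,(D_p-D_0)+t'(D_1-D_0).
$$
For $(t,t')$ near the origin, $D$ is a positive probability measure whose first $n$ and last $n$ coordinates have the same law. It is therefore the law of $n+1$ consecutive symbols of a stationary chain of order $n$. Close enough to the origin, the transition probabilities of this chain are within $\delta_n$ of $1/2$. Hence, near the origin,
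$$
(tp+t')\,\big(d_0+t(d_p-d_0)+t'(d_1-d_0)\big)\ge0 .
$$
The first factor changes sign across the line $t'=-tp$, so the second vanishes on that line. This gives $d_0=0$ and $d_p=p\,d_1$. Thus $|d_p|\le2|p|$ for all $p$, and (14) follows as before. For small $p$, both i.i.d. sources belong to the class. ∎
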